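# Shrinking Horizon MPC with a Scaled Hessian Condition Number Independent of the Horizon and the System Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost in shrinking horizon Model Predictive Control (SH-MPC) is designed so that the number of solver iterations depends neither on the horizon nor on the system matrices. The system is linear, possibly unstable and time-varying, with $n$ states, compact convex control constraints, no state constraints, and an ellipsoidal terminal set. The stage cost penalizes only the controls, the constraints are tightened by a factor $1-\epsilon$, and a linear correction is added to the first move. After diagonal scaling, the Hessian condition number is $O(n/\epsilon^2)$. With $O(n/\epsilon^2)$ projected gradient iterations per time instant, and a logarithmic factor more at the first, the backward reachable set scaled by $1-\epsilon$ is steered into the terminal set. This holds for all disturbances up to a fraction of order $\epsilon/n^2$ of the largest norm bound that any causal controller tolerates. The constants depend only on the shape of the control set. For large $n$ and small $\epsilon$, the order $n/\epsilon^2$ is proved necessary in the worst case for any fixed quadratic cost in the controls whose minimizer is entrywise within $\epsilon$ of a sequence reaching the terminal set.

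*Key words:* Model Predictive Control, Shrinking Horizon, Condition Number, Robustness

## 1 Introduction

In shrinking horizon Model Predictive Control (SH-MPC), an Optimal Control Problem (OCP) is re-solved over the time that remains before a deadline. Leung and Kolmanovsky [9] bounded the number of projected gradient method (PGM) iterations that bring the state into a terminal set despite disturbances. Their bounds grow with the condition number of the Hessian. Van Leeuwen and Kolmanovsky [14], building on [12], showed under a spectral assumption that lowering the terminal weight lowers this condition number. This raises the question of how low the condition number can be made by adjusting the cost, and how many initial states and how much robustness must be given up.

Open-loop instability makes the usual Hessian ill-conditioned [11], and no scalar terminal weight prevents this (Remark 1). The horizon-independent bounds of [13] depend on the system matrices. They also need a Schur-stable system or prestabilization, which couples the control constraints across time. The interior point iteration count of [15] is independent of the data, but grows with the horizon.

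This paper adjusts the control weights together with the terminal cost. With $\rho$ the aspect ratio of the control set, Theorems 1 and 2 give three guarantees at once for every linear system and every horizon:

- the diagonally scaled Hessian has condition number at most $1+128\rho^2n/\epsilon^2$;
- every initial state in $1-\epsilon$ times the backward reachable set is steered into the terminal set, with iteration counts that depend only on $n,\rho,\epsilon$;
- the tolerated disturbance bound is $\epsilon/(2^{17}\rho n^2)$ times that of the best nonlinear causal controller.

The objective is steering alone. There is no state stage cost or state constraint, and computations are in exact arithmetic. The scheme tightens the control constraints and adds a linear correction to the first move. Theorem 3 treats all quadratic costs in the controls that are fixed in advance. It shows that a plan needing corrections of size at most $\epsilon$ can force a condition number of order $n/\epsilon^2$, and that no bound in $n$ and $\epsilon$ exists if the plan must reach the terminal set uncorrected.

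Several ingredients are classical. Constraint tightening is standard in robust MPC [4], and the correction is a minimum energy feedback as in [8]. Our weights extend the $\ell_1$ Lewis weights [10], [5], which precondition a single regression problem in [7]. Lemma 3 uses chaining in the manner of [6], and was suggested by the bound of the peak gain of a time-invariant system by its order times its energy gain [2].

*Notation:* Let $\mathbb Z_{[a,b]}$ be the integers in $[a,b]$ and $\|\cdot\|$ the Euclidean norm. For $W\succeq0$ and a vector or matrix $X$, let $\|X\|_W=(\operatorname{tr}X^TWX)^{1/2}$. For $W\succ0$ we have $\|X^T\eta\|\le\|X\|_W\|\eta\|_{W^{-1}}$, and we write $\kappa(W)=\lambda_{max}(W)/\lambda_{min}(W)$.

## 2 Preliminaries and Weighted Shrinking Horizon MPC

The system is

$$x_{k+1}=A_kx_k+B_ku_k+E_kd_k,\quad k\in\mathbb Z_{[0,N-1]},\tag{1}$$

with measured state $x_k\in\mathbb R^n$, control $u_k\in\mathcal U\subset\mathbb R^m$, and unmeasured disturbance $\|d_k\|\le\bar d$. The goal is $x_N\in\Omega=\{x\mid\|x\|_P^2\le\alpha\}$, where $P\succ0$ and $\alpha>0$. The matrices in (1) are known and arbitrary.

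**Assumption 1** *The set $\mathcal U$ is closed and convex, contains the unit ball, and lies in the ball of radius $\rho$ about the origin.*

Any compact convex set with the origin in its interior satisfies this after scaling the input. A symmetric interval gives $\rho=1$.

We use two benchmarks. The backward reachable set $\Psi$ consists of all $x_0$ that admissible controls can steer into $\Omega$ when $d\equiv0$. No controller succeeds outside $\Psi$. Next, call $\delta>0$ *attainable* if, from some initial state, some causal controller ensures $u_k\in\mathcal U$ and $x_N\in\Omega$ whenever all $\|d_k\|\le\delta$. Causal means that $u_k$ is an arbitrary function of $d_0,\dots,d_{k-1}$. Let $d^*>0$ be the supremum of the attainable $\delta$. We take $d^*<\infty$, which excludes only disturbances that have no effect on $x_N$.

Let $\Phi_k=A_{N-1}\cdots A_k$, $\Phi_N=I$ and $y_k=\Phi_kx_k$. For $i<N$ let $S_i=\Phi_{i+1}B_i$, $D_{i+1}=\Phi_{i+1}E_i$ and $\mathcal U_i=\mathcal U$. Then

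$$y_{k+1}=y_k+S_ku_k+D_{k+1}d_k.\tag{2}$$

The terminal set is treated as one more input. With $S_N=-\sqrt\alpha P^{-1/2}$ and $\mathcal U_N$ the unit ball of $\mathbb R^n$, we have $x_N\in\Omega$ if and only if $y_N+S_Nu_N=0$ for some $u_N\in\mathcal U_N$.

Given scalar weights $w_0,\dots,w_N>0$, define

$$M_k=\sum_{i=k}^N\frac{S_iS_i^T}{w_i}\succ0,\qquad P_k=M_k^{-1}.\tag{3}$$

Note that $P_k\preceq P_{k+1}$. Fix $\epsilon\in(0,1]$, and set $\omega=128\rho^2n/\epsilon^2$ and $\bar\kappa=1+\omega$. In condensed form, with $z=(\mu_k,\dots,\mu_N)$, the OCP at time instant $k$ is

$$\min_{\mu_i\in(1-\epsilon)\mathcal U_i}J_k(z),\qquad J_k(z)=\Big\|y_k+\sum_{i=k}^NS_i\mu_i\Big\|_{P_k}^2+\frac1\omega\sum_{i=k}^Nw_i\|\mu_i\|^2.\tag{4}$$

The first term is the terminal cost. It measures the distance from the predicted terminal state to the point $-S_N\mu_N\in(1-\epsilon)\Omega$, and $\omega$ is its weight relative to the stage cost. Denote the minimizer by $z_k^*$ and the optimal value by $V_k$. Given an approximate solution $z$, the applied control is

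$$u_k=\mu_k-\frac{S_k^T\lambda_k(z)}{w_k},\qquad\lambda_k(z)=P_k\Big(y_k+\sum_{i=k}^NS_i\mu_i\Big).\tag{5}$$

**Remark 1** Consider the OCP of [14] with constant $A,B,Q,R$, horizon $N$, and any multiple of $P$ as terminal weight. Testing its Hessian with a vector $v$, $Bv\neq0$, in the first and in the last block gives

$$\kappa\ge\min\Big\{\frac{\|A^{N-2}Bv\|_Q^2}{\|v\|_R^2},\ \frac{\|A^{N-1}Bv\|_P^2}{\|Bv\|_P^2}\Big\}.$$

For suitable $v$ this is exponential in $N$ if $A$ has a controllable eigenvalue outside the unit circle.

### 2.1 Regularity Properties

We run the PGM in the scaled variables $\zeta_i=\sqrt{w_i}\mu_i$, on the function $\phi=\omega J_k/2$, with step size $1/\bar\kappa$. The scaling keeps the constraints decoupled. In the original variables one iteration is

$$\mu_i\leftarrow\operatorname{Proj}_{(1-\epsilon)\mathcal U_i}\Big[\frac{\omega}{\bar\kappa}\Big(\mu_i-\frac{S_i^T\lambda_k(z)}{w_i}\Big)\Big],\quad i\in\mathbb Z_{[k,N]}.\tag{6}$$

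It takes $O((N-k)nm+n^2)$ operations in addition to the Euclidean projections.

**Lemma 1** *The Hessian $H_k$ of $\phi$ with respect to $\zeta$ has spectrum in $\{1,\bar\kappa\}$. From a feasible point, (6) multiplies $J_k-V_k$ by at most $1-1/\bar\kappa$.*

**PROOF.** Let $T=P_k^{1/2}[S_k/\sqrt{w_k},\dots,S_N/\sqrt{w_N}]$. Then $H_k=I+\omega T^TT$, and $TT^T=I$ by (3). This gives the spectrum.

The next iterate minimizes $\phi(\zeta)+\nabla\phi(\zeta)^T(\zeta'-\zeta)+\bar\kappa\|\zeta'-\zeta\|^2/2$ over feasible $\zeta'$, and this model is an upper bound on $\phi(\zeta')$. At $\zeta'=\zeta+(\zeta^*-\zeta)/\bar\kappa$, strong convexity bounds the model by $\phi(\zeta)-(\phi(\zeta)-\phi(\zeta^*))/\bar\kappa$. ∎

Thus all weights give a well-conditioned OCP. The difficulty is to choose them so that the correction in (5) has norm at most $\epsilon$ along every closed-loop trajectory.

For $\eta\in\mathbb R^n$, let $g_i(\mu;\eta)\ge0$ be $\omega^{-1}w_i\|\mu\|^2+2\eta^TS_i\mu$ minus its minimum over $(1-\epsilon)\mathcal U_i$. For feasible $z$, define the gap

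$$G_k(z;\eta)=\|\lambda_k(z)-\eta\|_{M_k}^2+\sum_{i=k}^Ng_i(\mu_i;\eta).\tag{7}$$

**Lemma 2** *The difference $J_k(z)-G_k(z;\eta)$ does not depend on $z$. Moreover, $J_k(z)-V_k\le G_k(z;\eta)$, with equality for $\eta=\lambda_k^*:=\lambda_k(z_k^*)$.*

**PROOF.** For the first claim, apply the identity $\|e\|_{P_k}^2=\|P_ke-\eta\|_{M_k}^2+2\eta^Te-\|\eta\|_{M_k}^2$ to the terminal cost. Hence

$$J_k(z)-V_k=G_k(z;\eta)-G_k(z_k^*;\eta)\le G_k(z;\eta).$$

The optimality conditions of (4) say that each block of $z_k^*$ minimizes $g_i(\cdot\,;\lambda_k^*)$. So $G_k(z_k^*;\lambda_k^*)=0$. ∎

## 3 Adjustment of the Weights

The weights are computed offline, together with auxiliary numbers $\nu_1,\dots,\nu_N>0$ that will bound how far disturbances move $\lambda_k$. Write $\nu(s,t]=\nu_{s+1}+\dots+\nu_t$. For a matrix $X$ with $n$ rows, define $F_0(X)=0$ and

$$F_k(X)=\min_{0=\tau_0<\dots<\tau_q=k}\ \sum_{l=1}^q\nu(\tau_{l-1},\tau_l]^{1/2}\,\|X\|_{P_{\tau_l}}.\tag{8}$$

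The minimum is over integer chains of any length, so it is a shortest path problem. Cutting a chain at $s$ does not increase its cost, because $P_k$ is nondecreasing. The last link of a chain ending at $s$ costs at least $\sqrt{\nu_s}\|X\|_{P_s}$. Hence

$$\sqrt{\nu_s}\,\|X\|_{P_s}\le F_s(X)\le F_k(X),\quad1\le s\le k.\tag{9}$$

With the constants $\sigma=\epsilon/(8\sqrt n)$ and $\nu_0=(\epsilon/(256n))^2$, we require

$$w_i\ge\epsilon^{-1}\big(\sigma\|S_i\|_{P_0}+F_i(S_i)\big),\quad i\in\mathbb Z_{[0,N]},\tag{10a}$$

$$\nu_k\ge8\bar d\,F_k(D_k)+\nu_{k-1}/4,\quad k\in\mathbb Z_{[1,N]},\tag{10b}$$

$$w_0+\dots+w_N\le1.\tag{10c}$$

Two lemmas are needed to solve (10). The first is the reason that $N$ does not appear in our bounds.

**Lemma 3** *Let matrices $X_k$ and scalars $p_k>0$ satisfy $\sum_{j=k}^NX_jX_j^T/p_j\preceq M_k$ for all $k\in\mathbb Z_{[1,N]}$. Then*

$$\sum_{k=1}^NF_k(X_k)\le16n\Big(\sum_{k=1}^Np_k\Big)^{1/2}\Big(\sum_{k=1}^N\nu_k\Big)^{1/2}.$$

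**PROOF.** Both sides are homogeneous of degree $1/2$ in $\nu$. We may therefore assume that both sums on the right equal $L/2$, and prove the bound $8nL$.

Divide $[0,L)$ into consecutive intervals $I_1,K_1,\dots,I_N,K_N$ of lengths $\nu_1,p_1,\dots,\nu_N,p_N$. Let $s_k$ be the left end of $I_k$. Put $X(t)=X_k/p_k$ on $K_k$ and $X(t)=0$ elsewhere. For $s\in[0,L]$ define

$$\Gamma(s)=\frac{49}{50}\int_s^LX(t)X(t)^Tdt+\frac1{50}M_N,\qquad\Pi(s)=\Gamma(s)^{-1},$$

and let $\Pi(s)=0$ for $s<0$. Then $\Pi$ is bounded and nondecreasing. The hypothesis gives $\Gamma(s_k)\preceq M_k$, so $P_k\preceq\Pi(s_k)$.

We first bound the sum by an integral. Fix $t\in K_k$, and group the indices $j\in\mathbb Z_{[1,k]}$ according to the integer $l$ for which $4^{l-1}<t-s_j\le4^l$. The nonempty groups form a chain in (8). A group $(\tau',\tau]$ with label $l$ has $\nu(\tau',\tau]\le4^l$, and $P_\tau\preceq\Pi(t-r)$ for $0<r\le4^{l-1}$. Its cost for the matrix $X(t)$ is thus at most

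$$2^l\|X(t)\|_{P_\tau}\le2\int_{4^{l-2}}^{4^{l-1}}r^{-1/2}\|X(t)\|_{\Pi(t-r)}\,dr.$$

Since $F_k(X_k)=\int_{K_k}F_k(X(t))\,dt$, summing over the groups gives

$$\sum_kF_k(X_k)\le2\mathcal I,\qquad\mathcal I=\int_0^L\!\!\int_0^\infty r^{-1/2}\|X(t)\|_{\Pi(t-r)}\,dr\,dt<\infty.$$

Let $\Delta=\Pi(t-r)-\Pi(t-4r)\succeq0$, so that $\|X\|_{\Pi(t-r)}\le\|X\|_\Delta+\|X\|_{\Pi(t-4r)}$. The last term integrates to $\mathcal I/2$. Therefore

$$\mathcal I\le2\iint r^{-1/2}\|X(t)\|_\Delta\,dr\,dt.\tag{11}$$

Substitute $t=s+r/2$. Only $s\in[0,L]$ contributes. For such a fixed $s$, let $h(v)=\operatorname{tr}(\Gamma(s)\Pi(s-v))$ for $v\ge0$. This function is nonincreasing, takes values in $[0,n]$, and vanishes for $v>s$. From $\Delta\preceq\operatorname{tr}(\Gamma(s)\Delta)\,\Pi(s)$ we obtain

$$\|X(t)\|_\Delta^2\le\big(h(r/2)-h(7r/2)\big)\,\|X(s+r/2)\|_{\Pi(s)}^2.$$

The two factors satisfy

$$\int_0^\infty\frac{h(r/2)-h(7r/2)}r\,dr=\lim_{a\downarrow0}\int_a^{7a}\frac{h(v)}v\,dv\le n\ln7,$$

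$$\int_0^\infty\|X(s+r/2)\|_{\Pi(s)}^2\,dr\le\frac{100}{49}\,n.$$

As $(100/49)\ln7<4$, the Cauchy–Schwarz inequality bounds the integral over $r$ by $2n$ for each $s$. So (11) gives $\mathcal I\le4nL$. ∎

The second lemma turns the existence of a successful nonlinear controller into the hypothesis of Lemma 3.

**Lemma 4** *Let Assumption 1 hold. For any weights $w_i>0$ there are $p_1,\dots,p_N>0$ such that*

$$\sum_{j=k}^N\frac{D_jD_j^T}{p_j}\preceq M_k\ \ \forall k\in\mathbb Z_{[1,N]},\qquad\sum_{k=1}^Np_k\le\Big(\frac{2\rho}{d^*}\Big)^2\sum_{i=0}^Nw_i.$$

**PROOF.** Let $\delta$ be attainable, let $Y_1,\dots,Y_N\succeq0$, and put $\Lambda_k=Y_1+\dots+Y_k$. We first show

$$\delta\sum_{k=1}^N\|D_k\|_{\Lambda_k}\le\sqrt3\,\rho\sum_{k=1}^N\|S_k\|_{\Lambda_k}.\tag{12}$$

Take independent vectors $\xi_j$, uniform on $\{-1,1\}^n$, and the martingale $\eta_k=\sum_{j\le k}Y_j^{1/2}\xi_j$ with $\eta_0=0$. Run a successful controller against $d_{k-1}=\delta D_k^T\eta_k/\|D_k^T\eta_k\|$, taken as zero if the denominator vanishes. Then $d_{k-1}$ and $u_k$ are functions of $\xi_1,\dots,\xi_k$. Success means that, with some $u_N\in\mathcal U_N$,

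$$y_0+\sum_{k=0}^NS_ku_k+\sum_{k=1}^ND_kd_{k-1}=0.$$

Multiplying by $\eta_N^T$ and taking expectations gives

$$\delta\sum_{k=1}^N\mathbb E\|D_k^T\eta_k\|=-\sum_{k=1}^N\mathbb E\,\eta_k^TS_ku_k\le\rho\sum_{k=1}^N\|S_k\|_{\Lambda_k}.$$

A sum $Z$ of fixed vectors with independent random signs satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. By Hölder's inequality, $\mathbb E\|Z\|\ge(\mathbb E\|Z\|^2/3)^{1/2}$. Taking $Z=D_k^T\eta_k$ proves (12).

Now minimize $\sum p_k$ over $p>0$ subject to the matrix inequalities of the lemma. This problem is convex, and it is strictly feasible for large $p$. By Slater's theorem ([3], Section 5.9), its infimum equals the supremum of its dual function. At multipliers $Y_k\succeq0$ the dual function is

$$\sum_{k=1}^N\Big(2\|D_k\|_{\Lambda_k}-\frac{\|S_k\|_{\Lambda_k}^2}{w_k}\Big)\le\frac{3\rho^2}{\delta^2}\sum_{k=1}^Nw_k,$$

where we used (12) and completed squares. Let $\delta\to d^*$. Since $3<4$, a feasible $p$ with the stated sum exists. ∎

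**Theorem 1** *Let Assumption 1 hold and*

$$\bar d\le\frac{\epsilon\,d^*}{2^{17}\rho\,n^2}.\tag{13}$$

*Start from $w_i=1/(16(N+1))$, and $\nu_k=\nu_0/N$ for $k\ge1$. While some inequality in (10a) or (10b) fails, double the variable on its left side. This procedure stops after at most $(2N+1)\log_2(16(N+1))$ doublings, and its output satisfies (10).*

**PROOF.** The right sides of (10a) and (10b) are nondecreasing in all variables. So at every stage, each variable either has its initial value or is at most twice its current right side.

Let $a^2=\sum_{i=0}^Nw_i$ and $b^2=\sum_{k=1}^N\nu_k$ at any stage. By (3), $\sum_i\|S_i\|_{P_0}^2/w_i=n$, so $\sum_i\|S_i\|_{P_0}\le a\sqrt n$. Lemma 3 with $p_k=w_k$ gives $\sum_iF_i(S_i)\le16nab$. Hence

$$a^2\le\frac1{16}+\frac a4+\frac{32n}\epsilon ab.$$

Since $a\ge1/4$, this gives $a\le1/2+32nb/\epsilon$.

Lemmas 3 and 4 give $\sum_kF_k(D_k)\le32n\rho ab/d^*$. Hence

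$$b^2\le\nu_0+512\,n\rho\,\frac{\bar d}{d^*}\,ab+\frac{\nu_0+b^2}2.$$

By (13), $b^2\le3\nu_0+\epsilon ab/(128n)$, and therefore

$$b\le\sqrt{3\nu_0}+\frac{\epsilon a}{128n}\le\frac{\epsilon(1+a)}{128n}.$$

Combining the two bounds gives $a\le1/2+(1+a)/4$. Thus $a\le1$ and $b^2\le16\nu_0$ at every stage. This proves (10c), and shows that no variable is doubled more than $\log_2(16(N+1))$ times. ∎

**Remark 2** The procedure takes polynomially many arithmetic operations and square roots. It needs neither $x_0$, $\Psi$ nor $d^*$. Without the term $F_i(S_i)$, equality in (10a) is, up to scale, the equation for the $\ell_1$ Lewis weights [10], [5], taken blockwise.

## 4 Suboptimality

### 4.1 Online Algorithm

Given iteration counts $\ell_k$, the controller proceeds as follows.

i.) ($k=0$) Initialize $z=0$.

ii.) ($k>0$) Initialize $z$ by deleting the first block of $z_{k-1}$.

iii.) Compute $y_k=\Phi_kx_k$, run $\ell_k$ iterations of (6) to obtain $z_k$, and apply (5).

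For the analysis only, we also run these steps at $k=N$. This defines a vector $u_N$, and (3) and (5) give $y_N+S_Nu_N=0$.

### 4.2 Propagation of the Gap

Along a closed-loop trajectory, write $\lambda_k=\lambda_k(z_k)$, $G_k(\eta)=G_k(z_k;\eta)$, $v_k=D_kd_{k-1}$ and $r_k=(J_k(z_k)-V_k)^{1/2}$. By Lemma 2,

$$\|\lambda_k-\lambda_k^*\|_{M_k}^2\le G_k(\lambda_k^*)=r_k^2.\tag{14}$$

**Lemma 5** *Let $k\in\mathbb Z_{[1,N]}$ and $\ell_k\ge3\bar\kappa$. Then for all $\eta\in\mathbb R^n$,*

$$G_k(\eta)\le G_{k-1}(\eta)+2(\lambda_{k-1}-\eta)^Tv_k+\|v_k\|_{P_k}^2,\tag{15}$$

$$r_k\le\big(r_{k-1}+\|v_k\|_{P_k}\big)/4.\tag{16}$$

**PROOF.** Let $\hat z=(\mu_k,\dots,\mu_N)$ be the warm start. By (2), (3) and (5),

$$y_k+\sum_{i=k}^NS_i\mu_i=\Big(M_{k-1}-\frac{S_{k-1}S_{k-1}^T}{w_{k-1}}\Big)\lambda_{k-1}+v_k=M_k\lambda_{k-1}+v_k.$$

So $\lambda_k(\hat z)=\lambda_{k-1}+P_kv_k$. Expand the square in (7), and use $M_k\preceq M_{k-1}$ and $g_{k-1}\ge0$. This bounds $G_k(\hat z;\eta)$ by the right side of (15). The PGM does not increase $J_k$, so by Lemma 2 it does not increase $G_k(\cdot\,;\eta)$. This proves (15).

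Taking $\eta=\lambda_{k-1}^*$ and using (14) gives

$$J_k(\hat z)-V_k\le G_k(\hat z;\lambda_{k-1}^*)\le(r_{k-1}+\|v_k\|_{P_k})^2.$$

Lemma 1 and $e^{-3}<1/16$ then give (16). ∎

### 4.3 Iteration Bounds

The main result follows.

**Theorem 2** *Let Assumption 1 hold and let the weights satisfy (10), as Theorem 1 ensures under (13). Run the online algorithm with*

$$\ell_0=\big\lceil2\bar\kappa\ln(2^{12}\rho n/\epsilon)\big\rceil,\qquad\ell_k=\lceil3\bar\kappa\rceil\quad(k\ge1).$$

*Then $\kappa(H_k)\le\bar\kappa=1+128\rho^2n/\epsilon^2$ for all $k$. For every $x_0\in(1-\epsilon)\Psi$ and all disturbances with $\|d_k\|\le\bar d$, the closed loop satisfies*

$$u_k\in\mathcal U\ \ \forall k\in\mathbb Z_{[0,N-1]},\qquad x_N\in\Omega.$$

**PROOF.** The condition number is given by Lemma 1.

We begin with the initial solve. Since $x_0\in(1-\epsilon)\Psi$, some feasible $z$ has $y_0+\sum_iS_i\mu_i=0$. By (10c), it satisfies $\sum_iw_i\|\mu_i\|^2\le\rho^2$. Hence $V_0\le\rho^2/\omega=\sigma^2/2$. The matrix $T$ in Lemma 1 has operator norm one, so also $J_0(0)=\|\sum_iS_i\mu_i\|_{P_0}^2\le\rho^2$. The choice of $\ell_0$ now gives

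$$r_0\le\frac{\epsilon}{2^{12}n}=\frac{\sqrt{\nu_0}}{16},\qquad\|\lambda_0\|_{M_0}^2\le J_0(z_0)=V_0+r_0^2\le\sigma^2.\tag{17}$$

Next we bound the later solver errors. By (9) and (10b),

$$\bar dF_k(D_k)\le\nu_k/8,\qquad\|v_k\|_{P_k}\le\sqrt{\nu_k}/8,\qquad\sqrt{\nu_{k-1}}\le2\sqrt{\nu_k}.\tag{18}$$

Induction in (16) gives $r_k\le\sqrt{\nu_k}/16$ for all $k$. In particular,

$$r_s\le\sqrt{\nu_{s+1}}/8,\quad s<N.\tag{19}$$

We now claim that

$$\|\lambda_t-\lambda_s\|_{M_t}^2\le\nu(s,t],\quad0\le s<t\le N.\tag{20}$$

If (20) holds for all pairs with $t\le j$, then telescoping along a minimizing chain in (8) gives

$$\|X^T(\lambda_j-\lambda_0)\|\le F_j(X)\quad\text{for every }X.\tag{21}$$

We prove (20) by induction on $t$, so (21) may be used for $j<t$. Fix $s<t$ and $k\in\mathbb Z_{[s+1,t]}$. By (21), (9) and (18),

$$|(\lambda_{k-1}-\lambda_s)^Tv_k|\le\bar d\big(F_{k-1}(D_k)+F_s(D_k)\big)\le\nu_k/4.$$

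By (14), (19), (9) and (18),

$$|(\lambda_s-\lambda_s^*)^Tv_k|\le r_s\bar d\,\|D_k\|_{P_s}\le\frac{\bar d}8\sqrt{\nu_{s+1}}\,\|D_k\|_{P_{s+1}}\le\frac{\nu_k}{64}.$$

Summing (15) over these $k$ with $\eta=\lambda_s^*$ yields

$$\|\lambda_t-\lambda_s^*\|_{M_t}^2\le G_t(\lambda_s^*)\le r_s^2+\Big(\frac12+\frac1{32}+\frac1{64}\Big)\nu(s,t]\le\frac9{16}\nu(s,t].$$

Also $\|\lambda_s-\lambda_s^*\|_{M_t}\le r_s\le\nu(s,t]^{1/2}/8$. Since $3/4+1/8<1$, (20) follows.

Finally, (17), (21) and (10a) give, for all $k\in\mathbb Z_{[0,N]}$,

$$\|S_k^T\lambda_k\|\le\sigma\|S_k\|_{P_0}+F_k(S_k)\le\epsilon w_k.$$

So the correction in (5) lies in $\epsilon\,\mathcal U_k$, and $u_k\in(1-\epsilon)\mathcal U_k+\epsilon\,\mathcal U_k=\mathcal U_k$. For $k<N$ this is the control constraint. For $k=N$ it says that $x_N\in\Omega$. ∎

**Remark 3** The proof uses only that the solver returns a feasible point and reduces $J_k-V_k$ by the stated factors. In $\ell$ iterations, the accelerated PGM multiplies $J_k-V_k$ by at most $2(1-\bar\kappa^{-1/2})^\ell$ ([1], Theorem 10.42). With it, $O(\rho\sqrt n/\epsilon)$ iterations suffice at each $k\ge1$. We do not know whether the factor $n^2$ in (13) can be lowered.

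## 5 Limits of Cost Adjustment

We now allow any strictly convex quadratic cost in the controls that is the same for all initial states. This includes any state, control and terminal weights. The result concerns the plan computed at $k=0$. It does not cover schemes whose plans are inaccurate and which succeed only through later replanning.

**Theorem 3** *Let $n\ge240$ and $0<\epsilon\le10^{-3}$. There is a single-input time-invariant system with $n$ states, $\mathcal U=[-1,1]$ and $N=n+2$, such that the following holds for every $\gamma\in(0,\epsilon]$ and every terminal set $\Omega$ that is small enough in terms of $\gamma$.*

*Let $H\succ0$, $G$ and $\theta\in[0,1]$ be arbitrary, and let $z^*(x)$ minimize $z^THz+2z^TGx$ over $[-\theta,\theta]^N$. Suppose that for every $x\in(1-\epsilon)\Psi$, the plan $z^*(x)$ is entrywise within $\gamma$ of a sequence that steers $x$ into $\Omega$ when $d\equiv0$. Then for every positive diagonal matrix $\Delta$,*

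$$\kappa(\Delta H\Delta)\ge2^{-21}\max\Big\{\frac n{\epsilon^2},\ \frac{\sqrt n}{\epsilon\gamma}\Big\}.$$

**PROOF.** *The system.* Let $\beta=24\epsilon$. For $j\in\mathbb Z_{[0,n]}$, let $\chi_j$ equal $1+\beta,\ 1-\beta,\ 1+\beta,\ -1+\beta$ when $j\equiv0,1,2,3\pmod4$, respectively. Let $(A,B)$ be a controllable pair with characteristic polynomial proportional to $\sum_j\chi_js^{n-j}$. Then $A$ is invertible, and $S=[A^{n+1}B,\dots,B]$ has rank $n$. Index the columns of $S$ by $0,\dots,n+1$.

By the Cayley–Hamilton theorem, $\ker S$ is spanned by $(\chi,0)$ and $(0,\chi)$. Let $f$ and $g$ be their half-sum and half-difference, and let $C_j=\{i\in\mathbb Z_{[1,n]}\mid i\equiv j\pmod 4\}$. Reverse the signs of the coordinates in $C_1$, which affects neither the constraints nor the claim. Then

$$(f_i,g_i)=(-1,\beta),\ (1,\beta),\ (\beta,-1),\ (\beta,1)\quad\text{on }C_1,\ C_2,\ C_3,\ C_4.$$

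For $i\in\{0,n+1\}$ we have $|f_i|=|g_i|\in[0.48,0.52]$.

Let $\kappa=\kappa(\Delta H\Delta)$, so that $W\preceq H\preceq\kappa W$ for some positive diagonal $W$. Put $\tau=\operatorname{tr}W$. By the symmetry between $f$ and $g$, we may assume that the entries of $W$ on $C_1\cup C_2$ sum to at most $\tau/2$.

*The unconstrained minimizer.* Define the norm $|y|=\min\{\|u\|_\infty\mid Su=y\}$, and let $\Omega\subseteq\{y\mid|y|\le\gamma/2\}$. Write $y=-A^Nx$. The plan $z(y)$ is the projection of $Ly$ onto $[-\theta,\theta]^N$ in the $H$-norm, where $L=H^{-1}GA^{-N}$. The hypothesis implies

$$|Sz(y)-y|\le2\gamma\quad\text{whenever }|y|\le1-\epsilon.\tag{22}$$

Taking $|y|=1-\epsilon$ shows that $\theta\ge1-3\epsilon$.

Scale any $y\ne0$ so that $\max\{|y|,\|Ly\|_\infty\}=1-3\epsilon$. Then $z(y)=Ly$, so (22) gives $|SLy-y|\le2\gamma$ and $\|Ly\|_\infty\ge1-5\epsilon$. By homogeneity,

$$|SLy-y|\le2.1\,\gamma\,\|Ly\|_\infty\quad\text{for all }y.\tag{23}$$

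In particular $L$ is injective, so its range has codimension two.

*Test vectors.* Given ten coordinates, the vectors in the range of $L$ that are supported on them form a space of dimension at least eight. The orthogonal projector $\Pi$ onto this space has a diagonal entry $\Pi_{aa}\ge4/5$. Column $a$ of $\Pi$, divided by $\Pi_{aa}$, has entry $1$ at $a$. The squares of its other entries sum to $(1-\Pi_{aa})/\Pi_{aa}\le1/4$.

In each of $C_1$ and $C_2$, take the thirty coordinates with the smallest entries of $W$ and split them into three groups of ten. Pair the groups of $C_1$ with those of $C_2$. For each pair, add the two vectors just constructed and multiply by $1+8\epsilon$. This gives $p^1,p^2,p^3$ in the range of $L$, with disjoint supports in $C_1\cup C_2$.

Each such $p$ equals $1+8\epsilon$ at some $a\in C_1$ and some $b\in C_2$, and is at most $0.51$ in modulus elsewhere. Since $\lfloor n/4\rfloor-29\ge n/8$, we have $W_{aa}+W_{bb}\le4\tau/n$.

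We have $|Sp|\le\|p-g/2\|_\infty=1-4\epsilon$. By (23), the vector $y$ with $Ly=p$ satisfies $|Sp-y|\le3\gamma$, and so $|y|\le1-\epsilon$. Let $h=p-z(y)$. By (22), $|Sh|\le5\gamma$, which means that

$$h=t_1f+t_2g+c,\qquad\|c\|_\infty\le5\gamma.$$

From $h_a,h_b\ge8\epsilon$ we get $\beta t_2-|t_1|\ge3\epsilon$. Thus $t_2\ge1/8$ and $|t_1|\le\beta t_2$. On $C_4$ we have $|h_i|\le1$, which gives $t_2\le2$. Outside $C_1\cup C_2$ we have $|h_i|\ge(0.48-\beta)/8-5\gamma\ge1/20$, so $\|h\|_W^2\ge\tau/800$.

Let $e$ equal $1+8\epsilon-\theta\le11\epsilon$ at $a$ and $b$, and zero elsewhere. Then $p-e$ is feasible. The variational inequality for the projection gives

$$\frac\tau{800}\le h^THh\le e^THh,\qquad\text{while}\quad\|e\|_W\le22\,\epsilon\sqrt{\tau/n}.\tag{24}$$

*The first bound.* By (24) and the Cauchy–Schwarz inequality, $\tau/800\le\|e\|_H^2\le484\,\kappa\,\epsilon^2\tau/n$. Hence $\kappa\ge2^{-21}n/\epsilon^2$.

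*The second bound.* Use superscripts for the quantities belonging to $p^1,p^2,p^3$, labeled so that $t^3$ has the middle ratio $t_1/t_2$. Then $t^3=\alpha_1t^1+\alpha_2t^2$ with $\alpha_j\ge0$ and $\alpha_1+\alpha_2\le16$. So $\tilde c=h^3-\alpha_1h^1-\alpha_2h^2$ satisfies $\|\tilde c\|_\infty\le85\gamma$.

On the support of $e^3$, the plans belonging to $p^1$ and $p^2$ are at most $4\beta+5\gamma<\theta$ in modulus. Their constraints are inactive there, so $Hh^1$ and $Hh^2$ vanish there. By (24),

$$\frac\tau{800}\le(e^3)^THh^3=(e^3)^TH\tilde c\le\kappa\cdot22\,\epsilon\sqrt{\tau/n}\cdot85\,\gamma\sqrt\tau.$$

Hence $\kappa\ge2^{-21}\sqrt n/(\epsilon\gamma)$. ∎

**Corollary 1** *For the system and terminal sets constructed in Theorem 3 with $\gamma=\epsilon$, the infimum of the scaled condition number over the costs satisfying its hypothesis lies between $2^{-21}n/\epsilon^2$ and $1+512n/\epsilon^2$. If instead the plan itself must steer every $x\in(1-\epsilon)\Psi$ into $\Omega$, then no bound in terms of $n$ and $\epsilon$ holds for all $\Omega$.*

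**PROOF.** The lower bound is Theorem 3, and the last claim follows from it by letting $\gamma\to0$.

For the upper bound, use (4) at $k=0$ with $\epsilon/2$ in place of $\epsilon$, with the weights of Theorem 1 for $\bar d=0$, and with $\mu_N$ fixed at zero. Its scaled Hessian is a principal submatrix of $H_0$, so its condition number is at most $1+512n/\epsilon^2$.

For $x\in(1-\epsilon)\Psi$ we have $|A^Nx|\le(1-\epsilon)(1+\epsilon/2)\le1-\epsilon/2$, so zero terminal cost is feasible. As in (17), the minimizer has $\|\lambda_0\|_{M_0}\le\sigma$. By (10a), each vector $-S_i^T\lambda_0/w_i$, $i\in\mathbb Z_{[0,N]}$, has norm at most $\epsilon/2$. By (3), adding these vectors to the $\mu_i$ gives a sequence that ends in $\Omega$. ∎

## 6 Example

We compare the guarantees analytically on the spacecraft spin stabilization problem of [9], [14], with the horizon as a parameter. Here $n=2$, $Q=I$, $A$ is a rotation, $(A,B)$ is controllable, and $\rho=1$ after scaling the input.

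For the OCP of [14] with terminal weight at most $\omega_0$, the first and last diagonal entries of the Hessian give

$$\kappa\ge\frac{(N-1)\|B\|^2}{R+\omega_0\|B\|_P^2}.$$

The disturbance bound certified there also degrades with $N$. In the notation of Theorem 2 and Assumption 6 of [14], $\pi_i^2\bar d^{\,2}\le\beta_i-\beta_{i+1}$, where $\pi_i^2\ge N-i-1$ and $\beta_0=O(N)$ for fixed $\omega_0$. Summing over $i$ gives $\bar d=O(N^{-1/2})$.

Theorem 2 above gives $\kappa\le1+256/\epsilon^2$ for every $N$. Moreover, $d^*$ is bounded below uniformly in $N$, since a stabilizing linear feedback started at the origin tolerates small disturbances at every horizon. So one iteration budget and one positive disturbance bound serve all horizons, on all of $(1-\epsilon)\Psi$. The same argument applies to every stabilizable time-invariant system.

The absolute constants have not been optimized. At $N=200$, the bound (13) is smaller than the disturbance bound reported in [14]. However, Theorem 2 needs only (10), so any larger $\bar d$ for which the procedure of Theorem 1 stops with (10c) satisfied is also certified.

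## References

[1] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[2] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9:1–6, 1987.

[3] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[4] L. Chisci, J.A. Rossiter, and G. Zappa. Systems with persistent disturbances: predictive control with restricted constraints. *Automatica*, 37:1019–1028, 2001.

[5] M.B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *ACM Symposium on Theory of Computing*, 2015.

[6] R.M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

[7] D. Durfee, K.A. Lai, and S. Sawlani. $\ell_1$ regression using Lewis weights preconditioning and stochastic gradient descent. In *Conference on Learning Theory*, 2018.

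[8] W.H. Kwon and A.E. Pearson. A modified quadratic cost problem and feedback stabilization of a linear system. *IEEE Transactions on Automatic Control*, 22:838–842, 1977.

[9] J. Leung and I.V. Kolmanovsky. Time-distributed optimization for shrinking horizon MPC. *IFAC-PapersOnLine*, 56(2):9429–9435, 2023.

[10] D.R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[11] D. Liao-McPherson, T. Skibik, J. Leung, I.V. Kolmanovsky, and M.M. Nicotra. An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization. *IEEE Transactions on Automatic Control*, 67(5), 2022.

[12] D. Limon, T. Alamo, F. Salas, and E.F. Camacho. On the stability of constrained MPC without terminal constraint. *IEEE Transactions on Automatic Control*, 51:832–836, 2006.

[13] I. McInerney, E.C. Kerrigan, and G.A. Constantinides. Horizon-independent preconditioner design for linear predictive control. *IEEE Transactions on Automatic Control*, 68(1):580–587, 2023.

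[14] S. van Leeuwen and I. Kolmanovsky. Suboptimal shrinking horizon MPC with a lower Hessian condition number from adjustable terminal cost. arXiv:2512.03410, 2025.

[15] L. Wu and R.D. Braatz. A direct optimization algorithm for input-constrained MPC. arXiv:2306.15079, 2023.
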